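# Distributionally Robust Model-based Reinforcement Learning with One Budget for All Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramesh, Sessa, Hu, Krause and Bogunovic learn a kernelized system with Gaussian noise by maximum variance reduction (MVR) and then plan robustly in the learned model. MVR consults neither the discount factor nor the uncertainty radius, yet its guarantees diverge with the horizon. We ask whether one simulator budget can serve all horizons and radii at once.

Let $\epsilon$ be the permitted loss per unit of time, $d$ the state dimension, and $\Delta$ the range of the drift in units of the noise. For fixed $d$ and up to logarithms, a sufficient budget is $\epsilon^{-2}$ times the information gain times a factor that depends on the uncertainty set. This factor is $\Delta^{2d}$ for total variation, $\Delta^{2\max\{d,3\}}$ for Kullback–Leibler divergence, and $e^{\Delta^2/2+O(\Delta)}$ for chi-square divergence with radius at most one. The first two are polynomial even when the system takes exponentially long to mix. Lower bounds on kernels of rank two match all three factors. Within a broad class of $\phi$-divergences, a polynomial factor is possible exactly when $\phi(w)/w$ grows at most polylogarithmically.

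## 1 Introduction

Simulators of physical systems are expensive to query, and they never describe the deployed system exactly. Distributionally robust model-based reinforcement learning (RL) addresses both difficulties. It fits a model to a small number of queries and optimizes against all dynamics within a given radius of that model.

Ramesh et al. [1] analyze this approach for non-linear drifts in a reproducing kernel Hilbert space (RKHS). Their bounds are polynomial in the horizon for total variation (TV) and $\chi^2$ uncertainty sets, and exponential for Kullback–Leibler (KL) sets. They also diverge as the radius shrinks. However, the horizon and the radius play no part in choosing the queries or fitting the model, and a user may well choose them afterwards. Must the number of queries depend on them?

In this work, we show that it need not, and we determine the cost of removing the dependence. The cost is polynomial for KL sets and necessarily exponential for $\chi^2$ sets. This reverses the ordering suggested by [1].

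### 1.1 Related Work

We write $H=1/(1-\gamma)$ and quote all rates for value error $\epsilon H$. With a generative model, a finite Markov decision process (MDP) needs about $H/\epsilon^2$ samples per state-action pair [2]. For TV sets of radius $\rho$, Shi et al. [3] obtain the sharp rate $\min\{H,1/\rho\}/\epsilon^2$. At constant radius, the lower bounds scale as $H^2$ for both $\chi^2$ sets [3] and KL sets [4]. Thus no tabular budget serves all horizons and radii.

Average-reward results replace $H$ by the span of a bias function [5, 6]. In our setting such spans can be exponential in $\Delta^2$. Horizon-free episodic results [7] count whole episodes or batches of $H$ queries, whereas we count single transitions. On continuous spaces, Kakade et al. [8] study Gaussian kernelized dynamics without robustness, with polynomial dependence on the horizon. Li et al. [9] treat uncertainty sets formed by mixing finitely many kernels.

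The closest precedents for our sensitivity bound are due to O'Cinneide [10] and Solan [11]. They control stationary laws and game values under small relative changes of the transition probabilities, with constants proportional to the number of states. Here the state space is infinite, likelihood ratios are unbounded, and the adversary's feasible set moves with the model.

We borrow the TV span bound from [3], and the quadratic case of Lemma 5 is a form of the total variance argument of [2]. Our analysis of MVR follows [1, 12], with the regularization scaled to the noise as in [8, 13].

### 1.2 Main Contributions

In Section 4, we prove that one run of MVR is accurate simultaneously for all discount factors, radii, rewards and policies. The main tool is a bound on the sensitivity of robust values to the drift that involves neither the horizon nor the mixing time. For a fixed KL radius, this bound is also polynomial in the dimension. In Section 5, we give matching lower bounds for adaptive algorithms and characterize the divergences that admit a polynomial budget.

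## 2 Problem Setting

The state space is $\mathcal S=\mathbb R^d$, and the action space $\mathcal A$ is a Borel subset of a Euclidean space. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known and Borel, and $\gamma\in[0,1)$. A query $x=(s,a)$ returns $f(x)+\omega$, with independent noise $\omega\sim\mathcal N(0,\sigma^2I_d)$.

We write $P_\mu=\mathcal N(\mu,\sigma^2I_d)$ and $QV=\int V\,dQ$. The standard normal distribution function is $\Phi$. Constants $C,c>0$ are absolute unless subscripted, and may change from line to line.

**Regularity assumptions:** As in [1], $k$ is a continuous kernel on $\overline{\mathcal X}=\mathcal S\times\mathcal A\times[d]$ with $k\le1$, and $(x,l)\mapsto f(x)_l$ has RKHS norm at most $B$.

For discretization, we assume that $\overline{\mathcal X}$ has a $t$-net of size at most $(1+A/t)^q$ for every $t>0$, in the metric $\|k(z,\cdot)-k(z',\cdot)\|_k$. This holds for kernels of rank $q$, with $A=2$. It also holds for Hölder kernels on a compact domain, extended to $\mathbb R^d$ by clipping the state.

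Let $\Delta$ be any number with
$$\Delta\ge1+\sigma^{-1}\sup_{x,x'}\|f(x)-f(x')\|_2 .$$
This is no additional restriction, since $\Delta=1+2\sqrt d\,B/\sigma$ is always valid.

**Robust MDP:** Let $D(Q\|P)$ be $\mathrm{TV}(Q,P)=\sup_E|Q(E)-P(E)|$, $\mathrm{KL}(Q\|P)$, or $\chi^2(Q\|P)=\int(dQ/dP-1)^2dP$. Define
$$\mathcal U(\mu)=\{Q:D(Q\|P_\mu)\le\rho\},\qquad R(\mu,V)=\inf_{Q\in\mathcal U(\mu)}QV .$$
Policies are stationary, Borel and possibly randomized. Following [1, 14], the robust value $V_{\pi,f}$ is the fixed point of the monotone contraction
$$(T_{\pi,f}V)(s)=\int\big[r(s,a)+\gamma R(f(s,a),V)\big]\,\pi(da\mid s).$$
Appendix B shows that $R(\cdot,V)$ is Lipschitz, so this operator preserves bounded Borel functions.

Let $V_f^*=\sup_\pi V_{\pi,f}$. We call $\pi$ **$\epsilon$-optimal** if
$$(1-\gamma)\|V_f^*-V_{\pi,f}\|_\infty\le\epsilon .$$
This corresponds to accuracy $\epsilon H$ in [1].

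## 3 Sampling Algorithm

**Multi-output Gaussian process:** Set $\lambda=\sigma^2/B^2$. After $n$ queries, let $y$ collect the $nd$ observed coordinates, let $G_n$ be their Gram matrix, and let $k_n(z)$ collect their kernel values with $z$. With $\alpha(z)=(G_n+\lambda I_{nd})^{-1}k_n(z)$, the posterior mean and variance are
$$\hat f_n(z)=\alpha(z)^\top y,\qquad \sigma_n^2(z)=k(z,z)-\alpha(z)^\top k_n(z).$$

**Maximum variance reduction:** The query $x_n$ maximizes $\sum_l\sigma_{n-1}^2(x,l)$. Any deterministic choice within a factor of two of the supremum suffices. The output is $\hat f_N$.

The information gain $\Gamma_n$ is the supremum of $\frac12\log\det(I_n+G/\lambda)$ over Gram matrices $G$ of $n$ inputs. Put
$$\beta_N^2=q\log(2+AdNB/\sigma)+\log(2/\delta).$$

**Lemma 1.** *If $N\ge2\Gamma_{Nd}$, then with probability at least $1-\delta$,*
$$\sup_x\|\hat f_N(x)-f(x)\|_2\le C\sigma\beta_N\sqrt{(1+\Gamma_{Nd})/N}.$$

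The proof is in Appendix A. It remains to determine how strongly robust planning amplifies this error.

## 4 Sample Complexity

Let $\mathcal E=\Delta\log(e\Delta)$ if $d=1$, and $\mathcal E=(43\Delta)^d$ if $d\ge2$. Define
$$L_{\mathrm{TV}}=\mathcal E,\qquad L_{\mathrm{KL}}=\mathcal E+\Delta^3,\qquad L_{\chi^2}=\mathcal E+e^{\Delta^2/4+\Delta}.$$

**Theorem 1** (One budget for all horizons and radii). *Let $\epsilon,\delta\in(0,1)$ and*
$$N\ge C\beta_N^2(1+\Gamma_{Nd})\,\frac{L_D^2}{\epsilon^2}.\tag{1}$$
*With probability at least $1-\delta$, simultaneously for all $\gamma\in[0,1)$, all $\rho\in[0,1]$, all rewards and all policies,*
$$(1-\gamma)\|V_{\pi,\hat f_N}-V_{\pi,f}\|_\infty\le\epsilon/2 .$$
*In particular, every robust optimal policy for $\hat f_N$ is $\epsilon$-optimal for $f$. For TV and KL, the statement includes all $\rho>1$.*

For finite-rank kernels, and for squared exponential kernels on a fixed compact domain, $\Gamma_{Nd}$ is polylogarithmic in $NB/\sigma$. The budget is then $\widetilde O(L_D^2/\epsilon^2)$. The case $\rho=0$ is ordinary RL. By uniformity in $\gamma$, the error bound also holds for the long-run value $\liminf_{\gamma\to1}(1-\gamma)V_{\pi,f}$.

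**A given horizon or radius:** Let $\tau(p)=p\sqrt{\log(e/p)}$, with $\tau(0)=0$. Set $M=\min\{H,M_D\}$, where
$$M_{\mathrm{TV}}=1/\rho,\qquad M_{\mathrm{KL}}=3\Delta^2/\rho,\qquad M_{\chi^2}=2\rho^{-1/2}e^{\Delta^2/4+\Delta}.$$

**Proposition 1.** *For given $\gamma$ and $\rho\le1$, Theorem 1 holds with $L_D$ replaced by*
$$L_{\gamma,\rho}=\min\{\sqrt M,\mathcal E\}+M\tau(\rho).$$

For KL sets this gives, at every horizon and in every dimension,
$$L_{\gamma,\rho}^2\le C\big(\Delta^2/\rho+\Delta^4\log(e/\rho)\big).\tag{2}$$
For all three sets it gives $L_{\gamma,\rho}^2\le C(H+H^2\tau(\rho)^2)$. In the bounds of [1], the factor corresponding to $L_{\gamma,\rho}^2/\epsilon^2$ is $H^2/(\rho\epsilon)^2$ for TV, $H^4/(\rho\epsilon)^4$ for $\chi^2$, and exponential in $H$ for KL.

Both results follow from a deterministic statement. From now on we rescale so that $\sigma=1$, and $K\subset\mathbb R^d$ denotes a convex set of diameter at most $\Delta$.

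**Lemma 2** (Sensitivity to the drift). *Let $\rho\le1$, and let $f,g$ be Borel drifts with values in $K$. For every policy,*
$$(1-\gamma)\|V_{\pi,f}-V_{\pi,g}\|_\infty\le C\min\{L_D,L_{\gamma,\rho}\}\,\sup_x\|f(x)-g(x)\|_2 .$$

The proof, given in Appendix B, has three steps. In them, $\rho\le1$ and $V$ is a bounded Borel function, with $I=[\inf V,\sup V]$ and $m=\max\{1,|I|\}$.

**Step (i):** The adversary limits the span of the value function. A KL adversary can imitate the transition out of any other state with probability about $\rho/\Delta^2$. A $\chi^2$ adversary is only guaranteed an exponentially small probability. Write $p_\Delta=\Phi(-\Delta/2)$.

**Lemma 3** (Span). *If $f$ takes values in $K$, then $V=V_{\pi,f}$ satisfies $m\le M$. If $\rho\le p_\Delta^2$, it also satisfies $m\le1/p_\Delta$.*

**Step (ii):** We move a feasible distribution along with the mean. For a unit vector $e$, let $Z_e(s)=\langle e,s-\mu\rangle$, and put
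$$S(\mu)=\sup_{e}\,\inf_{c\in I}P_\mu\big[|Z_e|\,|V-c|\big].$$

**Lemma 4** (Moving the adversary). *Let $\|\mu'-\mu\|_2\le\eta\le1$ and $Q\in\mathcal U(\mu)$. There is $Q'\in\mathcal U(\mu')$ with $\mathrm{TV}(Q,Q')\le C\eta$ and*
$$Q'V\le QV+2\eta S(\mu)+Cm\big(\eta\tau(\rho)+\eta^2\big).$$

**Step (iii):** The term $S(\mu)$ can be exponentially large. We cancel it by replacing $V$ with $V-2\eta\psi(V)$ for a convex function $\psi$. One function of moderate slope works for all $\mu$ at once.

**Lemma 5** (Convex correction). *Suppose $\min\{m,1/\rho\}\le p_\Delta^{-2}$, and let $\Lambda=\min\{\sqrt m,\mathcal E\}$. There is a convex, $C\Lambda$-Lipschitz function $\psi:I\to[0,\infty)$ with $\psi(\inf V)=0$ such that*
$$S(\mu)\le Q\psi(V)-\psi(QV)+C\big(\Lambda+m\tau(\rho)\big)$$
*for all $\mu\in K$ and $Q\in\mathcal U(\mu)$.*

## 5 Lower Bounds

A *two-point instance* has $\sigma=1$, two actions, a reward, a discount factor, a continuous kernel of rank at most two, and two drifts $f_\pm$. Both drifts satisfy our assumptions with the given $\Delta$ and $B=2\Delta$.

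Such an instance *requires $N$ queries* if every algorithm that returns an $\epsilon$-optimal policy with probability at least $2/3$ under each drift has a budget of at least $N$. The algorithm may be adaptive and may know everything except the sign.

**Theorem 2.** *Let $\epsilon\le\epsilon_0$, a small absolute constant, and let $\Delta$ be sufficiently large in terms of $d$. There are two-point instances requiring the following numbers of queries.*

*(a) For each of the three divergences, if $\epsilon\ge e^{-\Delta}$ and $0\le\rho\le\epsilon^2\Delta^{-4d}/100$:*
$$N\ge\frac{c_d\,\Delta^{2d}}{\epsilon^2\log^d(\Delta/\epsilon)}.$$

*(b) For KL and every $\rho\in[e^{-\Delta^2/32},1]$:*
$$N\ge\frac{c\,\Delta^4\log(e/\rho)}{\epsilon^2\log^2\Delta}.$$

*(c) For $\chi^2$ and every fixed $\rho\in(0,1]$, with $\Delta$ also large in terms of $\rho$:*
$$N\ge\epsilon^{-2}e^{\Delta^2/2-C_\rho\Delta}.$$

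The proof is in Appendix C. On these instances $\Gamma_{Nd}\le\log(1+NdB^2)$, so the lower bounds compare directly with $L_D^2/\epsilon^2$.

For fixed $d$, part (a) matches $\mathcal E^2$ up to logarithms. Part (b) similarly matches (2) at a fixed radius, and matches the term $\Delta^6$ of $L_{\mathrm{KL}}^2$ at its smallest radius. Part (c) matches the leading constant in the exponent of $L_{\chi^2}^2$.

**Other uncertainty sets:** The growth of the divergence explains the difference between KL and $\chi^2$. Let $D(Q\|P)=\int\phi(dQ/dP)\,dP$, where $\phi$ is finite and convex on $[0,\infty)$, Hölder continuous on $[0,2]$, and
$$\phi(1)=0,\qquad\phi(w)\ge\phi_0(w):=w\log w-w+1 .$$
After rescaling, this includes every Cressie–Read divergence of order greater than one.

**Proposition 2.** *If $\phi(w)=O(w\log^\kappa w)$ as $w\to\infty$, then Theorem 1 holds for $\rho\le1$ with $L_D=\mathcal E+C_\phi\Delta^{2\kappa+1}$. If no such $\kappa$ exists, then for some fixed $\rho\le1$ and $\epsilon>0$, the number of queries required by two-point instances is not bounded by any polynomial in $\Delta$.*

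The proof is in Appendix D.

## 6 Conclusions

Under the Gaussian model of [1], a single run of MVR supports robust planning at every horizon. In fixed dimension, the factor multiplying the information gain is polynomial in $\Delta$ for TV and KL sets, uniformly in the radius. For $\chi^2$ sets it is unavoidably exponential.

Logarithmic gaps remain for TV and KL, and a factor $e^{O(\Delta)}$ remains for $\chi^2$. Our hard kernels depend on the problem parameters, so a fixed smooth kernel may allow smaller budgets. As in [1], we count simulator queries and do not address the computational cost of planning.

## References

[1] S. S. Ramesh, P. G. Sessa, Y. Hu, A. Krause, I. Bogunovic. Distributionally robust model-based reinforcement learning with large state spaces. arXiv:2309.02236, 2023.

[2] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

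[3] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023.

[4] Y. Wang, Z. Deng, N. D. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.

[5] M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

[6] Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

[7] Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.

[8] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

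[9] M. Li, Y. Hu, D. Kuhn, Y. Li. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706, 2026.

[10] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.

[11] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 2003.

[12] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[13] S. Iwazaki, S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. *ICML*, 2025.

[14] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

[15] J. Kuelbs, W. V. Li. Some shift inequalities for Gaussian measures. In *High Dimensional Probability*, 1998.

## A Guarantees for Maximum Variance Reduction

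**Proof of Lemma 1.** Take $\sigma=1$, so that $\lambda=B^{-2}$. The sequence $v_n=B^2\sup_x\sum_l\sigma_n^2(x,l)$ is non-increasing. Let $\Sigma_n(x)$ be the $d\times d$ posterior covariance at $x$. The chain rule for determinants gives
$$2\Gamma_{Nd}\ge\sum_{n=1}^N\log\det\big(I_d+B^2\Sigma_{n-1}(x_n)\big)\ge N\log(1+v_N/2).$$
Since $N\ge2\Gamma_{Nd}$, we obtain $v_N\le8\Gamma_{Nd}/N$.

The observed inputs $z_j$ are deterministic. The error at $z$ is therefore a deterministic bias plus $\alpha(z)^\top\omega$, where $\omega\in\mathbb R^{Nd}$ is standard normal. The identity
$$\sigma_N^2(z)=\Big\|k(z,\cdot)-\sum_j\alpha_j(z)k(z_j,\cdot)\Big\|_k^2+\lambda\|\alpha(z)\|_2^2$$
bounds both the bias and $\|\alpha(z)\|_2$ by $B\sigma_N(z)$. Also, $\alpha$ is $B$-Lipschitz in the kernel metric, because $t/(t^2+\lambda)\le B$ for $t\ge0$.

Take a net of radius $1/(BdN)$. With probability at least $1-\delta$, we have $|\alpha(z)^\top\omega|\le C\beta_N\|\alpha(z)\|_2$ on the net and $\|\omega\|_2\le C\beta_N\sqrt{dN}$. The error at every $z$ is then at most
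$$C\beta_N\big(B\sigma_N(z)+(dN)^{-1/2}\big).$$
Summing squares over the $d$ coordinates completes the proof. ∎

## B Sample Complexity Bounds

### B.1 Standard facts

For $z\ge0$ we have $\Phi(-z)\le\frac12e^{-z^2/2}$ and the Mills ratio bounds
$$(1+z)/3\le\Phi'(z)/\Phi(-z)\le1+z.\tag{3}$$
Integrating gives $\log(1/\Phi(-z))\le\log2+z+z^2/2$. Consequently,
$$\tau(\Phi(-z))\le2(1+z)\Phi(-z)\le6\Phi'(z),\qquad \log(e/p_\Delta^2)\le4\Delta^2.\tag{4}$$

The Gaussian shift inequality [15], a consequence of the Neyman–Pearson lemma, states that
$$|\Phi^{-1}(P_\mu(E))-\Phi^{-1}(P_{\mu'}(E))|\le\|\mu-\mu'\|_2\tag{5}$$
for every Borel set with $0<P_\mu(E)<1$.

If $\mathrm{KL}(Q\|P_\mu)\le\kappa$, the variational formula for KL gives
$$|QZ_e|\le\sqrt{2\kappa},\qquad Q|Z_e|\le\sqrt{2(\kappa+\log2)}.\tag{6}$$
Applying this to $\nu/p$, where $0\le\nu\le P_\mu$ has mass $p$, yields
$$\nu|Z_e|\le\sqrt2\,\tau(p).\tag{7}$$

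The function $\tau$ is increasing on $[0,1]$, and $\tau(p)\le b\,\tau(\rho)$ whenever $p\le b\rho$ and $b\ge1$. Finally, $\mathrm{KL}\le\chi^2$. By Pinsker's inequality, each of our balls with $\rho\le1$ therefore lies within TV distance $\sqrt\rho$ of its center.

### B.2 Proofs of the main bounds

**Proof of Theorem 1 and Proposition 1 for $\rho\le1$.** Let $L\ge1$ be the relevant constant. If $C$ in (1) is large enough, Lemma 1 gives $\sup_x\|\hat f_N(x)-f(x)\|_2\le c\epsilon/L\le1/2$, with $c$ as small as we wish. This event does not involve $\gamma$, $\rho$, $r$ or $\pi$.

Both drifts take values in the closed $1/2$-neighborhood of the convex hull of the range of $f$. This set has diameter at most $\Delta$, so Lemma 2 applies. Larger radii are treated in Appendix D. ∎

**Proof of Lemma 2.** Let $V=V_{\pi,f}$ and $L=\min\{L_D,L_{\gamma,\rho}\}$. By Lemma 3, the hypothesis of Lemma 5 holds. We first check that
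$$\Lambda+m\tau(\rho)\le CL.\tag{8}$$
For $L_{\gamma,\rho}$, this follows from $m\le M$. For $L_D$, there are two cases.

- If $\rho\le p_\Delta^2$, then $m\tau(\rho)\le\tau(p_\Delta^2)/p_\Delta\le1$.
- Otherwise, (4) gives $m\tau(\rho)\le2\Delta\rho M_D$, which equals $2\Delta$ for TV and $6\Delta^3$ for KL. For $\chi^2$, use $\tau(\rho)\le\sqrt\rho$ instead.

Now suppose that $\eta=\sup_x\|f(x)-g(x)\|_2\le1$. Put $W=V-2\eta\psi(V)$, with $\psi$ from Lemma 5. Fix $(s,a)$, and let $\mu=f(s,a)$ and $\mu'=g(s,a)$.

For $Q\in\mathcal U(\mu)$, take $Q'$ from Lemma 4. Since $0\le\psi\le CH^2$, we have $|Q'\psi(V)-Q\psi(V)|\le CH^2\eta$. Lemmas 4 and 5 give
$$R(\mu',W)\le Q'V-2\eta Q'\psi(V)\le QV-2\eta\psi(QV)+C(L\eta+H^2\eta^2).$$
Let $QV$ decrease to $R(\mu,V)$, and average over $a$. With $\bar y=\int R(f(s,a),V)\,\pi(da\mid s)\in I$, Jensen's inequality yields
$$(T_{\pi,g}W)(s)\le V(s)-2\eta\gamma\psi(\bar y)+C(L\eta+H^2\eta^2).$$

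The Bellman equation and $I\subset[0,H]$ imply $|V(s)-\bar y|\le1$. Also, $(1-\gamma)\psi(\bar y)\le C\Lambda$. Hence $\psi(V(s))-\gamma\psi(\bar y)\le C\Lambda$, and
$$T_{\pi,g}W\le W+C(L\eta+H^2\eta^2).$$
Iterating this inequality and using $W\le V$, we obtain
$$(1-\gamma)(V_{\pi,g}-V_{\pi,f})\le C(L\eta+H^2\eta^2).$$

For general $f$ and $g$, divide the segment between them into $n$ equal parts. All intermediate drifts take values in $K$. Summing the bounds and letting $n\to\infty$ removes the quadratic term. Exchanging $f$ and $g$ finishes the proof. ∎

### B.3 Proof of Lemma 3

Clearly $m\le H$. Suppose that for all $\mu,\mu'\in K$ and $Q'\in\mathcal U(\mu')$, some $Q\in\mathcal U(\mu)$ has $\mathrm{TV}(Q,Q')\le1-t$. Then
$$R(\mu,V)-R(\mu',V)\le(1-t)|I|.$$
The Bellman equation gives $|I|\le1+(1-t)|I|$, so $m\le1/t$. It remains to find $t$ in each case.

If $\rho\le p_\Delta^2$, take $Q=P_\mu$. Then $\mathrm{TV}(Q,Q')\le1-2p_\Delta+\sqrt\rho\le1-p_\Delta$.

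For the bounds $M_D$, take $Q=(1-t)P_\mu+tQ''$, where $Q''$ is a probability measure with $tQ''\le Q'$. This ensures $\mathrm{TV}(Q,Q')\le1-t$, so only feasibility needs checking. Write $\mu'-\mu=be$, with $e$ a unit vector and $0\le b\le\Delta$. Then
$$\frac{dP_{\mu'}}{dP_\mu}(s)=\exp\big(b\langle e,s-\mu'\rangle+b^2/2\big).$$

**TV.** Take $Q''=Q'$ and $t=\rho$.

**KL.** Take $Q''=Q'$. By (6), $\mathrm{KL}(Q'\|P_\mu)\le\rho+b\sqrt{2\rho}+b^2/2$. By convexity, $Q$ is feasible for
$$t=\big(1+b/\sqrt{2\rho}\big)^{-2}.\tag{9}$$
This holds for every $\rho>0$. For $\rho\le1$ it gives $1/t\le3\Delta^2/\rho$.

**$\chi^2$.** Restrict $Q'\wedge P_{\mu'}$ to $\{\langle e,s-\mu'\rangle\le2\}$. By Pinsker's inequality, the result has mass at least $1-2^{-1/2}-\Phi(-2)>1/4$. Its normalization $Q''$ satisfies
$$Q''\le4Q',\qquad dQ''/dP_\mu\le w_*:=4e^{\Delta^2/2+2\Delta}.\tag{10}$$
Thus $\chi^2(Q\|P_\mu)\le t^2w_*$, and $t=\sqrt{\rho/w_*}\le1/4$ is admissible. ∎

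### B.4 Proof of Lemma 4

Write $P=P_\mu$, $P'=P_{\mu'}$ and $\mu'-\mu=be$, with $0<b\le\eta$. Consider the Markov kernel $\mathsf M$ that replaces $s$, with probability
$$h(s)=\Big(1-\frac{dP'}{dP}(s)\Big)_+\le\eta|Z_e(s)|+\eta^2/2,$$
by a draw from the normalization of $(P'-P)_+$. Otherwise it leaves $s$ fixed. Then $P\mathsf M=P'$.

**TV.** Put $Q_1=Q\wedge P$, $Q_2=0$ and $Q'=Q_1\mathsf M+(Q-P)_+$. Both $Q'$ and $P'$ dominate $Q_1\mathsf M$, which has mass at least $1-\rho$. Hence $Q'$ is feasible.

**KL and $\chi^2$.** Put $Q'=Q\mathsf M$, which is feasible by the data processing inequality. Let $w=dQ/dP$, and let $Q_1,Q_2$ be the restrictions of $Q$ to $\{w\le2\}$ and $\{w>2\}$.

For $w>2$ we have $w\le6\phi_0(w)$ and $w\log w\le7\phi_0(w)$. Since $P\phi_0(w)\le\rho$, the mass $p$ of $Q_2$ is at most $6\rho$. If $p>0$, then also $\mathrm{KL}(Q_2/p\,\|\,P)\le7\rho/p+\log(1/p)$. By (6),
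$$Q_2|Z_e|\le\sqrt{14\rho p}+\sqrt2\,\tau(p)\le C\tau(\rho).$$

In every case,
$$Q'-Q=(Q_1\mathsf M-Q_1)+(Q_2\mathsf M-Q_2).$$
The second term moves mass at most $Q_2h\le C(\eta\tau(\rho)+\eta^2)$. The first term has total mass zero, and its variation measure is at most $2|P'-P|$ because $Q_1\le2P$. These facts give $\mathrm{TV}(Q,Q')\le C\eta$.

By Cauchy–Schwarz,
$$P\big|dP'/dP-1-bZ_e\big|\le(e^{b^2}-1-b^2)^{1/2}\le\eta^2.$$
So for every $c\in I$,
$$(Q_1\mathsf M-Q_1)V\le2\eta P\big[|Z_e||V-c|\big]+2m\eta^2.$$
Take the infimum over $c$ and add the contribution of $Q_2$. ∎

### B.5 Proof of Lemma 5

For $Q\in\mathcal U(\mu)$, put $\nu=(P_\mu-2Q)_+$. Then
$$P_\mu=(P_\mu\wedge2Q)+\nu,\qquad\nu(\mathbb R^d)\le7\rho.\tag{11}$$
The mass bound is immediate for TV. Otherwise it follows from $\phi_0\ge1/7$ on $[0,1/2]$. We give two constructions of $\psi$, one for each term in $\Lambda$.

**Quadratic correction.** Take $c=QV$ in the definition of $S(\mu)$. Cauchy–Schwarz, (7) and (11) give
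$$S(\mu)\le\sqrt{2\operatorname{Var}_QV}+Cm\tau(\rho)\le\frac{\operatorname{Var}_QV}{\sqrt m}+\sqrt m+Cm\tau(\rho).$$
Thus $\psi(y)=(y-\inf V)^2/\sqrt m$ works when $\Lambda=\sqrt m$.

**Piecewise linear correction.** The Jensen gap of a single kink at level $c$ is
$$F_Q(c):=Q(V-c)_+-(QV-c)_+=\min\{Q(V-c)_+,\,Q(c-V)_+\}.$$
Let $p_\mu(c)=P_\mu(V>c)=\Phi(-z_\mu(c))$, so that $z_\mu$ is non-decreasing. Writing $F_\mu=F_{P_\mu}$, we have
$$F_\mu(c)=\min\Big\{\int_c^\infty p_\mu,\ \int_{-\infty}^c(1-p_\mu)\Big\}.$$
Center $V$ at a median, integrate over its level sets, and apply (7). This gives
$$S(\mu)\le\sqrt2\int_I\tau\big(\Phi(-|z_\mu(c)|)\big)\,dc.\tag{12}$$
We split this integral according to the size of $|z_\mu|$.

*Claim. For $\ell\ge1$ and any ball $\mathcal B$ of radius $\ell/20$, there is one level $c^*$ such that*
$$\int_{\{\ell\le z_\mu\le2\ell\}}p_\mu(c)\,dc\le2F_\mu(c^*)\qquad\text{for all }\mu\in\mathcal B.\tag{13}$$

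To prove this, let $\mu_0$ be the center of $\mathcal B$, and consider the interval
$$J=\{c:0.95\ell\le z_{\mu_0}(c)\le2.05\ell\}.$$
By (5), $J$ contains the domain of integration in (13), so we may assume it is non-empty. Again by (5), $z_\mu\in[0.9\ell,2.1\ell]$ on $J$ for every $\mu\in\mathcal B$.

Set $U_\mu=\int_Jp_\mu$ and $U=\sup_{\mu\in\mathcal B}U_\mu$. Two points of $\mathcal B$ are at most $0.1\ell$ apart. By (3), $\log\Phi(-z)$ is $3.1\ell$-Lipschitz on $[0.9\ell,2.1\ell]$. Hence
$$U\le e^{0.31\ell^2}U_\mu,\qquad p_\mu\le\tfrac12e^{-0.405\ell^2}\ \text{ on }(\inf J,\infty).$$

Choose $c^*=\inf J+U$. The part of $J$ below $c^*$ contributes at most $\frac12Ue^{-0.405\ell^2}\le U_\mu/2$ to $U_\mu$. Therefore
$$\int_{c^*}^\infty p_\mu\ge U_\mu/2,\qquad\int_{-\infty}^{c^*}(1-p_\mu)\ge U/2\ge U_\mu/2.$$
This proves the claim.

Applying the claim to $-V$ gives a second level, which controls the integral of $1-p_\mu$ over $\{-2\ell\le z_\mu\le-\ell\}$.

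For $\ell=1$ we add a third level, the midpoint $c^*$ of $J_0=\{|z_{\mu_0}|\le1.05\}$. This interval contains $\{|z_\mu|\le1\}$, and $|z_\mu|\le1.1$ on it. Thus $F_\mu(c^*)\ge\Phi(-1.1)|J_0|/2$, which controls the central part of (12). All levels may be taken in $I$, since $F_\mu$ vanishes outside $I$.

Now set
$$\ell_*=\sqrt{2\log(e\min\{m,1/\rho\})}.$$
The hypothesis and (4) give $\ell_*\le3\Delta$. For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le\ell_*$, cover $K$ by at most $(1+40\Delta/\ell)^d\le(43\Delta/\ell)^d$ balls of radius $\ell/20$. List the levels of all these balls as $c_j$, with scales $\ell_j$. Then
$$\sum_j\ell_j\le3\sum_\ell\ell\,(43\Delta/\ell)^d\le C\mathcal E.\tag{14}$$

Given $\mu\in K$, select one ball containing it at each scale. Let $\mathcal J$ index their levels, so that $\sum_{j\in\mathcal J}\ell_j\le6\ell_*$. By (4), (12) and the bounds above,
$$S(\mu)\le C\sum_{j\in\mathcal J}\ell_jF_\mu(c_j)+Cme^{-\ell_*^2/2}.$$
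By (11), $F_\mu(c_j)\le2F_Q(c_j)+7\rho m$. Moreover, $me^{-\ell_*^2/2}\le1+\rho m$ and $\rho\ell_*\le\sqrt2\,\tau(\rho)$. Since every $F_Q(c_j)$ is non-negative,
$$S(\mu)\le C_1\sum_j\ell_jF_Q(c_j)+C\big(1+m\tau(\rho)\big)$$
for an absolute constant $C_1$. The function $\psi(y)=C_1\sum_j\ell_j(y-c_j)_+$ therefore works when $\Lambda=\mathcal E$. Its slope is bounded by (14). ∎

## C Proofs of the Lower Bounds

Every instance has actions $a=\pm1$ and drifts $f_\xi=f_0+\xi\eta f_1$, for $\xi=\pm1$. The functions $f_0,f_1$ are continuous, with $\|f_0\|_2\le\Delta$ and $\|f_1\|_2\le1$ pointwise, and $\eta\le1$. Take
$$k((x,l),(x',l'))=\tfrac12\big[\Delta^{-2}f_0(x)_lf_0(x')_{l'}+f_1(x)_lf_1(x')_{l'}\big].$$
Then $k\le1$, and both drifts have RKHS norm at most $2\Delta$.

Each query contributes at most $2\eta^2$ to the KL divergence between the two transcripts. If no policy is $\epsilon$-optimal for both drifts, the transcripts of a successful algorithm are at TV distance at least $1/3$. Pinsker's inequality then gives
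$$N\ge1/(9\eta^2).\tag{15}$$

### C.1 A random walk: part (a)

Choose $b=C_d\sqrt{\log(\Delta/\epsilon)}$ so that $2d\,\Phi(1-b)\le\epsilon\Delta^{-2d}/2$. In the cube $[0,(\Delta-3)/\sqrt d]^d$, choose points $x_j$, $j\in\mathbb Z_n$, from a grid of spacing $3b$. For large $\Delta$ we can take $n$ even, with
$$\max\{4,c_d(\Delta/b)^d\}\le n\le\Delta^d.$$
Set $H=n^2$, $\vartheta=2\pi/n$ and $\zeta=\epsilon/(2H)$. Give the label $j\pm1$ to the closed set
$$\{s:\|s-x_j\|_\infty\le b,\ \pm(s-x_j)_1\ge\zeta\}.$$
On states with label $j$, put $f_0=x_j$ and $r=\frac12(1+\sin\vartheta j)$. Put $r=0$ elsewhere.

At one unlabeled state $s_0$, put $f_0(s_0,1)=x_0$ and $f_0(s_0,-1)=x_{n/2}$. By Tietze's theorem, $f_0$ extends continuously with values in the cube. Let $f_1=e_1$.

First take $\rho=0$. After the first action, and under any policy, the labels can be coupled with a nearest-neighbor walk on $\mathbb Z_n$ whose mean step is $t=2\Phi(\xi\eta)-1$. The coupling fails with probability at most $\epsilon/H$ per step. Each return is therefore within $\epsilon H$ of the corresponding return for the walk.

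For the walk, the advantage of starting at $0$ over starting at $n/2$ is
$$\operatorname{Im}\frac1{1-\gamma(\cos\vartheta+it\sin\vartheta)}=\frac{\gamma t\sin\vartheta}{(1-\gamma\cos\vartheta)^2+(\gamma t\sin\vartheta)^2}.$$
If $\eta\le1/n$, the denominator is at most $Cn^{-4}$. The advantage then has sign $\xi$ and magnitude at least $c\eta nH$.

Choose $\eta=5\epsilon/(cn)$, which is at most $1/n$ for small $\epsilon_0$. Playing $-\xi$ at $s_0$ then loses at least $3\epsilon H$. Every policy consequently loses at least $1.5\epsilon H$ for one of the two signs.

A positive radius changes all values by at most $H^2\sqrt\rho\le\epsilon H/10$. Thus no policy is $\epsilon$-optimal for both signs, and (15) proves (a). ∎

### C.2 A trap: parts (b) and (c)

Call $s$ *good* if $s_1>0$ and *bad* otherwise. The reward is the indicator of the good states. Write $D(x\|p)$ for the divergence between Bernoulli laws.

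If an event has nominal probability $p$, the adversary can give it probability $x$ exactly when $D(x\|p)\le\rho$. Necessity is data processing. For sufficiency, use a density that is constant on the event and on its complement.

**Construction.** At good states the drift is $be_1$, with $b$ chosen below. Put $\bar p=\Phi(-b)$. Let $u$ be the largest probability with which the adversary can send a good state to a bad one. Set
$$\gamma=\frac1{1+u},\qquad\theta=100\epsilon\le\tfrac12,\qquad x_\pm=(1\pm\theta)u.$$
Let $p(x)>x$ solve $D(x\|p(x))=\rho$, and put $\mu_\pm=\Phi^{-1}(p(x_\pm))$.

At bad states, action $a$ has drift $\mu_{a\xi}e_1$, so its worst-case escape probability is $x_{a\xi}$. Here $\eta=(\mu_+-\mu_-)/2$. Our parameter choices will ensure $p(x_+)\le0.7$ and $\eta\le0.1$.

**No policy suits both signs.** The optimal value takes two values, $v_1$ on good states and $v_0$ on bad states. The Bellman equations give
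$$v_1-v_0=\frac1{\gamma u(3+\theta)}.$$
Playing $-\xi$ once at a bad state costs $\gamma(x_+-x_-)(v_1-v_0)\ge\theta/2$.

Let $Q_\pm$ be the worst-case laws described above for the means $\mu_\pm e_1$. Both dominate the restriction $\nu$ of $P_{\mu_+e_1}\wedge P_{\mu_-e_1}$ to the bad states. This measure has mass at least $0.3-\eta\ge1/5$. Given $\pi$, we can therefore choose $\xi$ with
$$\int\pi(-\xi\mid s)\,\nu(ds)\ge1/10.$$

Let $G=V^*_{f_\xi}-V_{\pi,f_\xi}\ge0$ and $y=\min_\pm\int_{\rm bad}G\,dQ_\pm$. Using $Q_\pm$ in the Bellman equation for $\pi$ gives, at bad states,
$$G(s)\ge\tfrac\theta2\,\pi(-\xi\mid s)+\gamma y.$$
Integrating yields $y\ge\theta/20+\gamma(1-x_+)y$. Since $1-\gamma+\gamma x_+=(2+\theta)/H$,
$$\sup_{\rm bad}G\ge y\ge\theta H/50=2\epsilon H.$$

**Continuity.** Interpolate the drifts linearly across the strip $0<s_1<\zeta$. Every feasible law has KL divergence at most $\rho$ from its center. It therefore gives the strip probability at most $\iota=(\rho+\log2)/\log(1/\zeta)$.

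Outside the strip the Bellman equations are unchanged, so every policy's value there changes by at most $H^2\iota$. For small $\zeta$, the loss above still exceeds $\epsilon H$, and (15) applies. It remains to bound $\eta$.

**KL.** Take $b=\Delta/2$. For large $\Delta$, we have $\Delta^2/8\le\log(1/\bar p)\le\Delta^2$, and
$$u\log\frac u{e\bar p}\le\mathrm{KL}(u\|\bar p)=\rho\le u\log\frac1{\bar p}.$$
The right inequality gives $u\ge\rho/\Delta^2$. Then $\log(u/(e\bar p))\ge\Delta^2/16$, so the left inequality gives $u\le16\rho/\Delta^2$.

Let $x\in[u/2,3u/2]$ and $p=p(x)$. We have $p\ge p(0)=1-e^{-\rho}\ge\rho/2$, hence $x/p\le48/\Delta^2$. Also,
$$\rho=\mathrm{KL}(x\|p)\ge(1-x)\log\frac1{1-p}-\sqrt{xp}-x.$$
For large $\Delta$ this implies $\log\frac1{1-p}\le1.2\rho$. Thus $p\le1.2\rho$ and $p\le0.7$. It follows that $\mu_\pm\in[-\Delta/4,1]$, so the range of each drift has diameter at most $\Delta-1$.

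Implicit differentiation gives
$$p'(x)=\frac{p(1-p)}{p-x}\log\frac{p(1-x)}{x(1-p)}\le2\log(8\Delta^2).$$
By (4) and $\rho/2\le p\le0.7$, we have $\Phi'(\Phi^{-1}(p))\ge c\tau(\rho)$. Therefore
$$\eta\le\frac{C\theta u\log\Delta}{\tau(\rho)}\le\frac{C\epsilon\log\Delta}{\Delta^2\sqrt{\log(e/\rho)}}.$$
Together with (15), this proves (b).

**$\chi^2$.** Put $p_0=\rho/(1+\rho)$ and $b=\Delta-1+\Phi^{-1}(p_0)$. Then
$$u=\bar p+\sqrt{\rho\bar p(1-\bar p)}\le2e^{-b^2/4}.$$
The inverse of $p(x)$ is $x=p-\sqrt{\rho p(1-p)}$. This function is convex, vanishes at $p_0$, and has slope $(1+\rho)/2$ there. Hence $p(x)\ge p_0$ and $p'(x)\le2$.

For large $\Delta$, we get $p(x_+)\le0.7$, the range condition holds, and $\eta\le C_\rho\epsilon e^{-b^2/4}$. Together with (15), this proves (c). ∎

## D Other Uncertainty Sets

### D.1 Radii above one

TV balls do not change beyond $\rho=1$. For KL with $\rho>1$, equation (9) gives $m\le3\Delta^2$. Applied to two means at distance $\eta$, it also gives
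$$|R(\mu,V)-R(\mu',V)|\le(1-t)m\le\sqrt2\,\eta m.$$
By contraction,
$$(1-\gamma)\|V_{\pi,f}-V_{\pi,g}\|_\infty\le3\sqrt2\,\Delta^2\sup_x\|f(x)-g(x)\|_2.$$
This completes the proof of Theorem 1. ∎

### D.2 Proof of Proposition 2

**Upper bound.** Outside the TV case, Lemmas 4 and 5 and the second assertion of Lemma 3 use only data processing and $\mathrm{KL}\le D$. They therefore hold here, as does (10).

By convexity, the measure in (10) satisfies
$$D(Q''\|P_\mu)\le\Theta:=\phi(0)+\phi(w_*)/w_*,$$
where $\Theta\ge1$. Taking $t=\rho/(4\Theta)$ in Appendix B.3 gives $\rho m\le4\Theta$. Hence (8) holds with $L=\mathcal E+\Delta\Theta$, and the rest of the proof is unchanged. The growth assumption gives $\Theta\le C_\phi\Delta^{2\kappa}$.

**Lower bound.** Use the trap with $b=\Delta/2$ and $\epsilon=\epsilon_0$. Fix $p_0\in(0,1/4]$ small enough that $\rho:=D(0\|p_0)\le1$.

Convexity gives $D(0\|p)\ge\rho p/p_0$ for $p\ge p_0$. Let $\alpha$ be the Hölder exponent of $\phi$. Then
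$$|D(x\|p)-D(0\|p)|\le C_\phi x^\alpha\qquad\text{for }x\le p_0\le p\le1/2.$$
Thus $p(x)\in[p_0,p_0+C_\phi x^\alpha]$ for small $x$.

Put $w=\bar p^{-1/2}\ge e^{\Delta^2/16}$. The ratio $\phi(t)/t$ is non-decreasing for $t\ge1$. So if $u\ge1/w$, then $1\ge\bar p\,\phi(u/\bar p)\ge u\phi(w)/w$. In either case,
$$1/u\ge\min\{w,\phi(w)/w\}.$$
In particular $u\to0$ as $\Delta\to\infty$, so the conditions of Appendix C.2 hold for large $\Delta$. We obtain $\eta\le C_\phi u^\alpha$, and (15) gives
$$N\ge c_\phi\min\{w,\phi(w)/w\}^{2\alpha}.$$
As $\Delta$ varies, $w$ takes all large values, and $\Delta\le4\sqrt{\log w}$. A bound on $N$ that is polynomial in $\Delta$ would therefore force $\phi(w)/w=O(\log^\kappa w)$ for some $\kappa$. ∎
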